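# CERTIFYING MULTI-STEP HORN DEDUCTION WITH TWO TRANSFORMER BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer with fixed weights can enumerate the substitutions of a Horn program and apply its rules indefinitely without accumulating error. Anonymous (2026) prove this for finite-temperature softmax, RMS normalization, and SiLU by implementing a seven-stage Boolean circuit. We give a shorter, self-contained proof. One deduction step is written as three polynomial updates of the state bits, and a single estimate shows that either kind of sublayer can evaluate such polynomials. Two blocks then suffice, and no registers for rule actions, overflow, or multiplexers are needed. The perturbation radius, the fact and output margins, and every resource bound of the original theorem are retained.

## 1 INTRODUCTION

A smooth network makes a small error at every step, even when the computation it represents is discrete. A certificate for an unbounded run must therefore map a whole neighborhood of each encoded state into the neighborhood of its successor. The main theorem of Anonymous (2026, Theorem 5) gives such a certificate for relational Horn programs, with weights that do not store the ground rule instances. We ask how much machinery this theorem needs.

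The original proof, which is the only one we know, lets each block compute one threshold gate per coordinate. A disjunction of conjunctions then occupies two blocks, and the conjunctions must be stored between them. This leads to seven stages, nine families of temporary registers, and separate error analyses for Boolean stages and attention reads. However, the alternatives in a deduction step are mutually exclusive: one rule is active, and each digit has one value. They can therefore be added, and the output matrix of a sublayer already performs addition.

Earlier neural-symbolic constructions assign a hidden unit to each propositional rule (Hölldobler & Kalinke, 1994; Avila Garcez & Zaverucha, 1999). Mejri (2026) computes propositional closure with a smooth operator that is correct within a finite time window. Omlin & Giles (1996) and Carrasco et al. (2000) use saturated sigmoids to keep automata stable for all time, and Giannou et al. (2023) correct softmax errors in looped Transformers. These results do not state the relational parameter bound or treat the normalized SiLU architecture.

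The individual devices below are also known. Yang & Chiang (2024) add exclusive conjunctions in one ReLU layer, and Chiang et al. (2023) cancel the residual connection. Huben & Morris (2023) obtain a sigmoid from attention over two positions. A step gate made of two SiLU units appears in Anonymous (2026) and Marosi (2026). From Anonymous (2026) we also take the signed one-hot encoding, the large protected coordinate, the SiLU form of the cancellation, the carry bits, and the use of one head per premise–atom pair. Our contribution is the polynomial form of the complete update and the resulting shorter proof.

The argument has three parts. **First**, we show that one sublayer evaluates a polynomial of bounded degree, on a neighborhood whose radius does not depend on the number of terms. **Second**, we write the deduction step as three such updates. **Third**, we obtain the resource bounds by counting their terms. No result from the cited papers is assumed.

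## 2 LOGICAL STATES AND NATIVE BLOCKS

**Logical specification.** Let the constants be $0,\ldots,c-1$, with $c\ge1$. Let $\mathcal A$ be the set of all $n$ ground atoms over a finite relational vocabulary with maximum arity $a_{\max}$. A definite Horn program $\mathcal R$ consists of $R\ge1$ rules
$$L_{\rho,1}\wedge\cdots\wedge L_{\rho,m_\rho}\to \mathsf h_\rho\qquad(\rho=1,\ldots,R).$$
The variables of rule $\rho$, including any that occur only in its head, are $X_1,\ldots,X_{v_\rho}$. Both $m_\rho$ and $v_\rho$ may be zero. Write $m=\max_\rho m_\rho$, $v=\max_\rho v_\rho$, and
$$B=R+v+m+a_{\max}+3,\qquad r=r_{\mathrm{sh}}=\frac1{64(B+1)},\qquad G_{\mathrm{sub}}=\sum_\rho c^{v_\rho}.$$
The closure $\mathrm{Cl}_{\mathcal R}(\Gamma)$ is the least superset of $\Gamma\subseteq\mathcal A$ closed under all ground instances of the rules.

An abstract state $z=(k,\rho,d_1,\ldots,d_v)$ consists of fact bits $k\in\{0,1\}^{\mathcal A}$, an active rule $\rho$, and digits $d_j\in\{0,\ldots,c-1\}$ that vanish for $j>v_\rho$. The digits define the substitution $\theta:X_j\mapsto d_j$. The update $H$ adds the fact $\mathsf h_\rho\theta$ if every $L_{\rho,i}\theta$ is present. It then increments $d_1,\ldots,d_{v_\rho}$ in base $c$, with $d_1$ least significant. On overflow these digits return to zero and $\rho$ advances cyclically. One application of $H$ is a *macrostep*.

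**Native execution.** We use the architecture and input interface of Anonymous (2026). The residual is $w=(x,C)\in\mathbb R^d$, where $x\in\mathbb R^D$ is mutable, $d=D+1$, and the protected coordinate $C>0$ is never written. RMS normalization with stabilizer one and gain $\sqrt{1+C^2/d}$ is
$$\mathcal N(w)=\frac{\sqrt{1+C^2/d}}{\sqrt{1+\|w\|_2^2/d}}\,w=\lambda w,\qquad \lambda=\Big(1+\frac{\|x\|_2^2}{C^2+d}\Big)^{-1/2}. \tag{1}$$
Because $\mathcal N(w)$ contains $\lambda C$, the quantity $\lambda\ell(x)$ is linear in $\mathcal N(w)$ for every affine function $\ell$.

A *block* is an attention sublayer followed by a feed-forward sublayer. Each reads $\mathcal N(w)$ and adds its output to $w$. Put $\sigma(t)=1/(1+e^{-t})$. An attention head has scalar linear maps $\mathrm{qry}$, $\mathrm{key}$, and $\mathrm{val}$. Its softmax ranges over the live position and one fixed cache entry with key and value zero, so it returns $\sigma(\mathrm{qry}\cdot\mathrm{key})\,\mathrm{val}$. A linear projection combines the heads. The feed-forward map is affine–SiLU–affine, with SiLU given by $f(t)=t\sigma(t)$.

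For a bit vector $\xi\in\{0,1\}^D$, define the box
$$Q_s(\xi)=\{x:\|x-(2\xi-\mathbf 1)\|_\infty\le s\}.$$
The protected coordinate and the caches never change, so this box specifies the complete native state. Bits are read from the signs of the coordinates. In $Q_r(\xi)$ every bit has margin at least $1-r$.

## 3 POLYNOMIAL UPDATES FROM NATIVE OPERATIONS

A *literal* is a bit $\xi_i$ or its complement $1-\xi_i$. A *monomial* is a product of at most $B$ literals; repetitions and the empty product are allowed. A *polynomial map* $\Psi=(\Psi_1,\ldots,\Psi_D)$ has in each coordinate a sum of at most $M=n+B$ *terms*, each a monomial with sign $+$ or $-$. Its *size* is the total number of terms and literal occurrences. Fix
$$C=\sqrt{128D/r},\qquad \kappa=4\log(192M/r). \tag{2}$$

**Lemma 1 (A polynomial in one sublayer).** *For every polynomial map $\Psi$ of size $S$, the following sublayers exist, each with $O(D+S)$ nonzero parameters.*

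*(a) An attention sublayer, with one head per term, maps $Q_r(\xi)$ into $Q_{2r}(\xi+\Psi(\xi))$ whenever $\xi$ and $\xi+\Psi(\xi)$ are bit vectors.*

*(b) A feed-forward sublayer, with two units per term and $2D$ further units, maps $Q_{2r}(\xi)$ into $Q_{r/16}(\Psi(\xi))$ whenever $\xi$ and $\Psi(\xi)$ are bit vectors.*

*Proof.* Let $x\in Q_{2r}(\xi)$. Then $\|x\|_\infty\le2$, and the inequality $1-(1+s)^{-1/2}\le s/2$ gives
$$0\le1-\lambda\le 2D/C^2=r/64. \tag{3}$$
For a monomial $\mu$, define
$$\ell_\mu(x)=1+\sum_{\text{literals of }\mu}(\pm x_i-1),$$
with sign $+$ for $\xi_i$ and $-$ for $1-\xi_i$. At the center of the box, this equals one minus twice the number of false literals. At $x$ it differs from that value by at most $2rB<1/32$. Since $\lambda^2>3/4$, both $t=\kappa\lambda\ell_\mu(x)$ and $t=\kappa\lambda^2\ell_\mu(x)$ satisfy
$$|t|\ge\kappa/2\ge1,\qquad \mathbf 1\{t>0\}=\mu(\xi).$$

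The sigmoid $\sigma(t)$ is within $e^{-|t|}$ of this indicator. The difference $g(t)=f(t+1)-f(t)$ would equal the indicator if $f$ were ReLU, and
$$|f(s)-\max\{s,0\}|=|s|\,\sigma(-|s|)\le|s|e^{-|s|}\le e^{-|s|/2}.$$
Thus both $\sigma(t)$ and $g(t)$ lie within $(1+\sqrt e)\,e^{-|t|/2}\le3e^{-\kappa/4}=r/(64M)$ of $\mu(\xi)$. Replacing each monomial of $\Psi_i$ by either gate gives a number $\widehat\Psi_i$ with
$$|\widehat\Psi_i-\Psi_i(\xi)|\le r/64. \tag{4}$$

(a) For each term $\pm\mu$ of $\Psi_i$, take a head with query $\kappa\lambda\ell_\mu(x)$, key and value $\lambda$, and output weight $\pm2$ into coordinate $i$. That coordinate becomes $x_i+2\lambda\widehat\Psi_i$. By (3), (4), and $|\Psi_i(\xi)|\le1$, it is within $r+r/32+r/32<2r$ of $2\xi_i-1+2\Psi_i(\xi)$.

(b) Two SiLU units compute each gate $g(\kappa\lambda\ell_\mu(x))$. Two more per coordinate compute $f(-\lambda x_i)-f(\lambda x_i)=-\lambda x_i$. With weights $\pm2$ on the gates and output bias $-1$, coordinate $i$ becomes $(1-\lambda)x_i+2\widehat\Psi_i-1$. By (3) and (4), it is within $r/32+r/32$ of $2\Psi_i(\xi)-1$.

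In both cases a term with $h$ literals uses $O(h+1)$ parameters. □

## 4 INTERNAL SUBSTITUTION ENUMERATION IN TWO BLOCKS

The following statement is Theorem 5 of Anonymous (2026), with two blocks in place of seven. Appending five blocks with zero outputs, which are identity maps, gives the seven-block statement.

**Theorem 2 (Shared templates in two blocks).** *For every program $\mathcal R$ there are two fixed blocks, with composition $F$, and an encoding $\chi(z)\in\{0,1\}^D$ whose temporary bits are false, with the following properties.*

*(i) For every abstract state $z$,*
$$F\big(Q_r(\chi(z))\big)\subseteq Q_r\big(\chi(H(z))\big). \tag{5}$$
*Each block maps its radius-$r$ source box into its radius-$r$ successor box, with fact margin at least $1-r$. The parameters and the radius do not depend on the input facts or the number of repetitions.*

*(ii) Start in the box of the state with facts $\Gamma$, the first rule, and zero digits. After any $T_{\mathrm{mac}}\ge G_{\mathrm{sub}}(n-|\Gamma|)$ macrosteps, the represented facts are $\mathrm{Cl}_{\mathcal R}(\Gamma)$. For each ground query $q$, a fixed readout then gives the correct answer with margin at least one over every other token.*

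*(iii) The residual width, the number of read heads, and the number of nonzero parameters satisfy*
$$d=O\big(R(n+m+1)+cv+v\big),\qquad H_{\mathrm{att}}\le\max\{1,Rmn\},$$
$$W=O\big(Rn(m+1)(a_{\max}+1)+cv+v^2+Rv\big).$$
*Sparse execution takes $O(T_{\mathrm{mac}}W)$ real-arithmetic operations. For vocabulary size $V$, structural and analytic verification takes $O(W+d^2+H_{\mathrm{att}}d+Vd)$ operations.*

*Proof.* The code $\chi(z)$ contains the fact bits $k_a$, one-hot rule bits $p_\rho$, and one-hot digit bits $b_{j,u}=\mathbf 1\{d_j=u\}$. We read $\rho$ modulo $R$ and $u$ modulo $c$. The code also contains temporary premise bits $y_{\rho,i}$ and carry bits $\iota_j$, all zero. Pad it with unused zero bits to length $D=R(n+m+1)+cv+v$.

For an atom $L$ of a rule, let $\mathcal A(L)$ be the set of ground atoms that agree with $L$ in its predicate and constant arguments. For $a\in\mathcal A(L)$, let $[L=a]$ be the monomial with one factor $b_{j,u}$ for each argument position where $L$ has $X_j$ and $a$ has $u$. On one-hot digit bits, it equals one exactly when $L\theta=a$.

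Starting from $\chi(z)$, perform the following three updates in order. Assignments within an update are simultaneous.

**Read.** Keep all other bits and set
$$y_{\rho,i}\leftarrow y_{\rho,i}+\sum_{a\in\mathcal A(L_{\rho,i})}[L_{\rho,i}=a]\,k_a. \tag{6}$$
Only $a=L_{\rho,i}\theta$ contributes, so $y_{\rho,i}$ becomes the current truth value of that premise.

**Carry.** Keep all other bits and set
$$\iota_j\leftarrow\prod_{\rho:\,v_\rho<j}(1-p_\rho)\ \prod_{l<j}b_{l,c-1}. \tag{7}$$
This is one exactly when the active rule uses digit $j$ and all lower digits are maximal, that is, when digit $j$ must advance.

**Write.** Let $o_\rho$ abbreviate the monomial $p_\rho\prod_{j\le v_\rho}b_{j,c-1}$. Set
$$\begin{aligned}
k_a&\leftarrow k_a+\sum_{\rho:\,a\in\mathcal A(\mathsf h_\rho)}(1-k_a)\,p_\rho\,[\mathsf h_\rho=a]\prod_{i\le m_\rho}y_{\rho,i},\\
b_{j,u}&\leftarrow b_{j,u}+\iota_j\,b_{j,u-1}-\iota_j\,b_{j,u},\\
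p_\rho&\leftarrow p_\rho+o_{\rho-1}-o_\rho,
\end{aligned} \tag{8}$$
and set all other bits to zero. In the first line only the active rule can contribute. It adds one exactly when $a$ is its instantiated head, its premises hold, and $a$ is absent. The second line adds $\iota_j$ to digit $j$ modulo $c$. The third advances the rule exactly when all its digits are maximal, in which case the second line leaves every digit zero. The result is therefore $\chi(H(z))$. This includes the cases $c=1$, $R=1$, $m_\rho=0$, and $v_\rho=0$.

(i) Each monomial in (6)–(8) has at most $B$ literals, and each coordinate has at most $\max\{n,R+1,3\}\le M$ terms. Implement the sum in (6) by Lemma 1(a), and implement (7) and (8) by Lemma 1(b). If $\xi'$ and $\xi''$ denote the bit vectors after the read and the carry, then
$$Q_r(\chi(z))\xrightarrow{\ \text{read}\ }Q_{2r}(\xi')\xrightarrow{\ \text{carry}\ }Q_r(\xi'')\xrightarrow{\ \text{write}\ }Q_r(\chi(H(z))).$$
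The first two arrows form the first block. The third, preceded by attention with zero output, forms the second. The vector $\xi''$ has the same facts as $z$, and every block boundary has radius $r$. This gives (5) and the fact margins. Induction extends (5) to any number of repetitions.

(ii) Under $H$, the fact set contains $\Gamma$, never shrinks, and stays inside the closure. Each scan of $G_{\mathrm{sub}}$ macrosteps tests every rule under every substitution. If a scan adds nothing, the fact set is closed and hence equals the closure. Every earlier scan adds an atom, so $n-|\Gamma|$ scans suffice.

Let $x_q$ be the coordinate of the bit $k_q$. After normalization, give the positive and negative answer tokens the logits $2\lambda x_q$ and $-2\lambda x_q$, and give every other token logit zero. By (3), the correct token wins by at least $2(1-r/64)(1-r)>1$.

(iii) These bounds follow by counting the terms in (6)–(8), which is done in Appendix A. □

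## 5 SCOPE AND CONCLUSION

The shared-template theorem follows from one gate estimate and the identities (6)–(8). The degree of the polynomials determines the perturbation radius. The number of terms in a sum affects the error only through the gain $\kappa$, because each gate saturates before the terms are added.

The theorem asserts the existence of suitable weights, and ours differ from those of Anonymous (2026). As in that paper, the guarantee concerns real arithmetic and an input supplied as an internal state. It makes no claim about trained models or floating-point execution.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Sections 2–4 and Appendix A contain the complete proof and determine every weight. No experiments were run.

## A RESOURCE BOUNDS

We follow the cost conventions of Anonymous (2026, Appendix E.7). Elementary functions are real-arithmetic primitives, and reading the rule and atom descriptions is charged to the bound on $W$.

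*Proof of Theorem 2(iii).* The width is $d=D+1$. The three polynomial maps have the following sizes.

| Update | Number of terms | Size |
|---|---|---|
| Read | at most $Rmn$ | $O(Rmn(a_{\max}+1))$ |
| Carry | $D$ | $O(D+v(R+v))$ |
| Write | at most $n+Rn+3cv+3R\le3D$ | $O(D+Rn(m+a_{\max}+1)+Rv)$ |

The first row bounds $H_{\mathrm{att}}$; if there are no premises, one head with zero output is used. Since $n\ge1$, we have $D\le2Rn(m+1)+2cv$. Lemma 1 and the last column now give the bound on $W$.

Every hidden unit and read head has a nonzero output weight, and normalization costs $O(D)=O(W)$. A macrostep therefore takes $O(W)$ operations.

A verifier computes the constants in (1) and (2), generates the prescribed entries from (6)–(8), and compares them with the given network. Each feed-forward sublayer has at most $8D$ hidden units, so even its dense matrices have $O(d^2)$ entries. This is the only purpose of the padding in $D$. The attention matrices and null caches have $O(H_{\mathrm{att}}d)$ entries, and the readout has $O(Vd)$. Once the entries agree, Lemma 1 covers all states at once, so no fact assignment, substitution, or time step is enumerated. □

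The additional magnitude bounds in the original Appendix E.7 also hold. Every weight is $O(B\kappa)=O(B\log(nB))$, and $C=O(\sqrt{DB})$.

## B COMPARISON WITH THE SEVEN-STAGE CONSTRUCTION

| | Anonymous (2026) | This proof |
|---|---|---|
| Active blocks per macrostep | 7 | 2 |
| Families of temporary registers | 9 | 2 |
| Gate estimates, each with its own gain | 2 | 1 |
| Hidden units per active block | $4D$ | at most $8D$ |
| Invariant radius | $1/(64(B+1))$ | $1/(64(B+1))$ |

The second block is needed only for the parameter bound. Substituting the monomial (7) for $\iota_j$ in (8) keeps every degree at most $B$ and removes the carry update. Lemma 1 then implements $H$ in a single block, with $O(cv(R+v))$ additional parameters.

For example, the reachability rules $E(x,y)\to P(x,y)$ and $P(x,y)\wedge E(y,z)\to P(x,z)$ have $R=2$ and $v=3$, so the addition is $O(c)$. One repeated block with $O(c^2)$ nonzero parameters scans all $c^2+c^3$ rule instances with invariant radius $1/832$.
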